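# The $1/L$ Law for Approximate Canonicalization: A Proof by a Random Path and a Random Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

When a nontrivial finite group acts freely and orthogonally on a compact connected manifold, the best invariant $L$-Lipschitz map has expected distance $\Theta(1/L)$ from the orbit of its input. This is the main theorem of *Stable Approximate Canonicalization*. Its proof there uses the isoperimetric profile, the coarea formula, a triangulation of the quotient, and a tube-volume estimate. We give a self-contained proof that uses none of them. For the lower bound, we integrate the error along a random polygonal path from a point to one of its translates. For the upper bound, we average the orbit with softmax weights in a random direction. The same argument gives the upper bound for every distribution, and the full rate for many nonfree actions.

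## 1 Introduction

A canonicalizer sends all points of an orbit to one member of that orbit. Often no continuous map can do this, and one settles for an invariant Lipschitz map whose output is usually near the orbit. Anonymous (2026), cited below as SAC, determined the cost for free actions of finite groups: with Lipschitz constant $L$, the least expected error has order $1/L$.

Their proof studies the geometry of the set where the map errs. The lower bound splits the manifold into $|G|$ regions of equal volume and a bad set. It then measures a neighborhood of the bad set using the coarea formula and the positivity of the isoperimetric profile. The upper bound triangulates the quotient, lifts the simplices, cuts off near the skeleton, and estimates the volume of a tube around it.

The proof given here never measures such a set. First, the error integrates to at least order $1/L$ along each path from $x$ to $gx$, by the intermediate value theorem. Second, a polygon with random vertices has bounded density at every time, so the path estimate averages to a population estimate. Third, one explicit formula attains the matching upper bound, by one derivative and one exponential integral. Beyond calculus in coordinate charts, the only tool is Fubini's theorem.

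## 2 Related work

The theorem is due to SAC, whose proof is the only earlier one known to us. We keep their orbit separation $\Delta$ and their observation that the error is $(L+1)$-Lipschitz. The closest precursor of our lower bound is their separate treatment of the antipodal circle (SAC, Appendix A.3), which integrates a triangular profile under the error. Proposition 1 is that estimate on an arbitrary path. Xiang and Li (2020) earlier forced a large pointwise error by applying the intermediate value theorem along a lifted loop. Dym et al. (2024) proved general qualitative obstructions.

Averaging over curves is the classical length–area method (Ahlfors, 1973), and well-spread families of curves are a standard route to Poincaré inequalities (Semmes, 1996). Treating the two halves of a random segment separately is also standard, as in the segment inequality of Cheeger and Colding (1996).

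Maximizing a linear score over an orbit underlies Dirichlet fundamental domains and max filtering (Cahill et al., 2022). Panigrahi and Mondal (2024) use a softmax over the group with a random reference vector, applied to learned features. Input-dependent orbit averages are the weighted frames of Dym et al. (2024). Bounding the cost of a cut by averaging over its direction is familiar from hyperplane rounding (Goemans and Williamson, 1995).

Our contribution is to combine these devices into a short proof of both bounds. No result from the works above is used as a step.

## 3 From two averages to the rate

The setting is that of SAC. Let $E$ be a finite-dimensional Euclidean space with an orthogonal action of a finite group $G\ne\{e\}$. Let $K\subset E$ be a compact, connected, $G$-invariant $C^2$ submanifold, possibly with boundary, on which $G$ acts freely. Denote its normalized volume by $\nu$ and its intrinsic distance by $d_K$, so that $|x-y|\le d_K(x,y)$. The population $P$ is a probability measure with $\nu$-density $p$, where $0<m\le p\le M<\infty$.

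Call $f:K\to E$ *$L$-admissible* if it is $L$-Lipschitz for $d_K$ and $f(gx)=f(x)$ for all $g$ and $x$. Define

$$
r_f(x)=\min_{h\in G}|f(x)-hx|,\qquad
\mathcal E_P(f)=\int r_f\,dP,\qquad
\eta_P^{\rm inv}(L)=\inf_{f\ L\text{-admissible}}\mathcal E_P(f).
$$

**Theorem 1 (Population rate; SAC, Theorem 2).** *There exist $c,C,L_0>0$ such that*

$$
\eta_P^{\rm inv}(L)\ge\frac{c}{L+1}\quad(L\ge0),
\qquad
\eta_P^{\rm inv}(L)\le\frac CL\quad(L\ge L_0).
$$

*In particular, $\eta_P^{\rm inv}(L)=\Theta(1/L)$.*

The theorem follows from three independent propositions, proved in Appendix A. Fix $g\ne e$ and put

$$
\Delta=\min_{x\in K,\ h\ne e}|hx-x|.
$$

Freeness and compactness give $\Delta>0$. By orthogonality, any two distinct points of an orbit in $K$ are at least $\Delta$ apart.

**Proposition 1 (Cost of one path).** *Let $f$ be $L$-admissible, and let $\gamma:[0,1]\to(K,d_K)$ be $A$-Lipschitz with $\gamma(1)=g\gamma(0)$. Then*

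$$
\int_0^1r_f(\gamma(t))\,dt\ \ge\ \frac{\Delta^2}{4A(L+1)}.
$$

A single path usually has zero volume, so we randomize it.

**Proposition 2 (Random path).** *There are constants $A,B<\infty$ and a random $A$-Lipschitz path $\gamma:[0,1]\to(K,d_K)$ with $\gamma(1)=g\gamma(0)$ such that, for every $t$, the point $\gamma(t)$ has $\nu$-density at most $B$.*

The upper bound does not involve the manifold. Let $v$ be uniform in the unit ball of $E$. The variable $\langle v,u\rangle$ has the same bounded density for every unit vector $u$. Let $\kappa$ be the maximum of that density.

**Proposition 3 (Random direction).** *Let $P$ be any Borel probability measure on a ball $\{|x|\le R\}\subset E$, where $R>0$. For every $L>1$ there is an invariant map $f:E\to E$ that is $L$-Lipschitz on this ball for the Euclidean distance and satisfies*

$$
\mathcal E_P(f)\le\frac{4\kappa R|G|^2}{L-1}.
$$

*Proof of Theorem 1.* Take the random path of Proposition 2, which does not depend on $f$ or $L$. For every $L$-admissible $f$, Proposition 1 and Fubini's theorem give

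$$
\frac{\Delta^2}{4A(L+1)}
\le\int_0^1\mathbb E\,r_f(\gamma(t))\,dt
\le B\int_Kr_f\,d\nu
\le\frac Bm\,\mathcal E_P(f).
\tag{1}
$$

This is the lower bound, with $c=m\Delta^2/(4AB)$.

For the upper bound, apply Proposition 3 with $R=\max_{x\in K}|x|$. The restriction of the resulting map to $K$ is $L$-admissible because $|x-y|\le d_K(x,y)$. We may therefore take $L_0=2$ and $C=8\kappa R|G|^2$. $\square$

**What the lower bound gives on the circle.** For the antipodal action on the uniform unit circle, use $\gamma(t)=(\cos(\theta+\pi t),\sin(\theta+\pi t))$ with $\theta$ uniform. Then $\Delta=2$, $A=\pi$, and $B=m=1$, so (1) yields $c=1/\pi$. This is the constant that SAC show to be asymptotically optimal in their Theorem 3.

## 4 Localization near a single path

The lower bound uses freeness and the density bound only where the path travels. The upper bound uses neither. The same proof therefore covers part of the case of changing stabilizers, which SAC leave open.

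**Corollary 1 (Local hypotheses).** *Let $K\subset E$ be a compact connected $G$-invariant $C^1$ submanifold, on which the action need not be free, and let $P$ be a Borel probability measure on $K$. Suppose that some connected open set $W\subset K$ satisfies the following:*

1. *Every point of $W$ has trivial stabilizer.*
2. *$W$ contains two distinct points of one orbit.*
3. *$P\ge m\nu$ on $W$ for some $m>0$.*

*Then both bounds of Theorem 1 hold.*

For example, let $S_n$ permute $n\ge2$ points in $\mathbb R^d$, with $d\ge2$, and let $K$ be the unit sphere of $\mathbb R^{d\times n}$. Configurations of distinct points form the complement of finitely many subspaces of codimension $d\ge2$. This complement is connected, and so is its radial projection $W\subset K$. Hence the rate is $\Theta(1/L)$ for every density bounded below.

Condition 2 cannot be dropped. For $d=1$, sorting is an exact $1$-Lipschitz canonicalizer.

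## 5 Limitations and open directions

The constants are not optimized: $A$ and $B$ depend on a choice of charts, and $|G|^2$ comes from a crude sum over pairs. The softmax map takes $|G|$ terms to evaluate. Unlike the map of SAC, it need not lie exactly on the orbit outside a thin collar, a property that the theorem does not assert. Both bounds use finiteness of $G$, so they do not determine the rate for groups of positive dimension.

## 6 Conclusion

The $1/L$ law reduces to two one-dimensional integrals. The area of a triangle gives the lower bound, and the area under an exponential gives the upper bound. A random path and a random direction transfer these estimates to the population.

## AI Use Statement

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

## A Core proofs

### A.1 The cost of one path

*Proof of Proposition 1.* We first show that $r_f\ge\Delta/2$ somewhere on the path. Put $x=\gamma(0)$. If $r_f(x)\ge\Delta/2$, there is nothing to show. Otherwise $|f(x)-hx|<\Delta/2$ for some $h\in G$. Since $f(gx)=f(x)$,

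$$
|f(gx)-hgx|\ge|hx-hgx|-|f(x)-hx|>\Delta/2.
$$

By the intermediate value theorem, some point $y$ of the path has $|f(y)-hy|=\Delta/2$. Every other point of $Gy$ is at least $\Delta$ from $hy$, hence at least $\Delta/2$ from $f(y)$. Thus $r_f(y)=\Delta/2$.

The function $r_f$ is invariant, and it is $(L+1)$-Lipschitz as a minimum of $(L+1)$-Lipschitz functions. So $r_f\circ\gamma$ extends to a nonnegative $1$-periodic function with Lipschitz constant at most $\lambda=A(L+1)$. Around its maximum, its graph lies above a triangle of height $\Delta/2$ and base $\Delta/\lambda$. The base fits in one period because $\lambda\ge A\ge|gx-x|\ge\Delta$. The triangle has area $\Delta^2/(4\lambda)$. $\square$

### A.2 The random path

Let $k=\dim K$. A *patch* is an open set $U=\varphi(D)\subset K$, where $D\subset\mathbb R^k$ is a ball (or a half-ball at the boundary of $K$) and $\varphi$ is the inverse of a $C^1$ chart whose range contains $\overline D$. Patches cover $K$. On the compact convex set $\overline D$, the derivative of $\varphi$ is bounded, so $\varphi$ is Lipschitz into $(K,d_K)$. Its Jacobian is bounded above and away from zero, so passing between $D$ and $U$ changes densities by a bounded factor.

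*Proof of Proposition 2.* Fix $x\in K$. The points reachable from $x$ by finite chains of overlapping patches form an open and closed set, hence all of $K$. So there are patches $U_i=\varphi_i(D_i)$, $1\le i\le n$, with $x\in U_1$, $gx\in U_n$, and $U_i\cap U_{i+1}\ne\emptyset$. Repeating a patch if necessary, assume $n\ge2$.

Choose independent points

$$
X_0\in U_1\cap g^{-1}U_n,\qquad X_i\in U_i\cap U_{i+1}\quad(1\le i<n),
$$

each $\nu$-uniform on the indicated nonempty open set. Put $X_n=gX_0$, which has bounded density because $g$ preserves $\nu$. For each $i$, the points $X_{i-1}$ and $X_i$ lie in $U_i$ and are independent. For $i=n$, independence uses $n\ge2$. Their coordinates $Y_i=\varphi_i^{-1}(X_{i-1})$ and $Z_i=\varphi_i^{-1}(X_i)$ are therefore independent, with densities at most some constant $b$.

Join consecutive points by straight segments in coordinates:

$$
\gamma\Big(\frac{i-1+s}{n}\Big)=\varphi_i\big((1-s)Y_i+sZ_i\big),
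\qquad 0\le s\le1,\quad 1\le i\le n.
$$

This path runs from $X_0$ to $gX_0$ and is jointly continuous in time and the vertices. It is $A$-Lipschitz with $A=n\max_i\operatorname{Lip}(\varphi_i|_{D_i})\operatorname{diam}(D_i)$.

If $s\ge1/2$, condition on $Y_i$. Then $(1-s)Y_i+sZ_i$ is a translate of $sZ_i$, so its density is at most $s^{-k}b\le2^kb$. Averaging over $Y_i$ preserves this bound. If $s\le1/2$, condition on $Z_i$ instead. Applying the finitely many maps $\varphi_i$ gives one density bound $B$ for all $\gamma(t)$. $\square$

### A.3 The random direction

*Proof of Proposition 3.* In this proof $g$ and $h$ range over $G$. Put $\beta=(L-1)/(2R)$. For $|v|\le1$, define

$$
f_v(x)=\sum_g w_g(x)\,gx,
\qquad
w_g(x)=\frac{e^{\beta\langle v,gx\rangle}}{\sum_he^{\beta\langle v,hx\rangle}}.
$$

Replacing $x$ by another point of its orbit only reorders the sums, so $f_v$ is invariant. Its derivative is

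$$
Df_v(x)u=\sum_gw_g(x)\Big(gu+\beta\langle v,gu\rangle\big(gx-f_v(x)\big)\Big).
$$

The weights are positive and sum to one. For $|x|\le R$ we thus have $|gx-f_v(x)|\le2R$ and $\|Df_v(x)\|\le1+2\beta R=L$. Since the ball is convex, $f_v$ is $L$-Lipschitz on it.

Let $y$ maximize $\langle v,\cdot\rangle$ on $Gx$. Keeping only a largest term of the denominator gives $w_g(x)\le e^{-\beta|\langle v,gx-y\rangle|}$. Hence

$$
r_{f_v}(x)\le|f_v(x)-y|
\le\sum_gw_g(x)\,|gx-y|
\le\sum_{g,h}|gx-hx|\,e^{-\beta|\langle v,gx-hx\rangle|}.
\tag{A.1}
$$

Now take $v$ uniform in the unit ball. For every $z\ne0$,

$$
\mathbb E_v\Big[|z|\,e^{-\beta|\langle v,z\rangle|}\Big]
\le\kappa\int_{\mathbb R}|z|\,e^{-\beta|z||s|}\,ds=\frac{2\kappa}{\beta},
$$

and for $z=0$ the left side vanishes. Applying this to each term of (A.1) and integrating in $x$ gives

$$
\mathbb E_v\,\mathcal E_P(f_v)\le\frac{2\kappa|G|^2}{\beta}=\frac{4\kappa R|G|^2}{L-1}.
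$$

Some $v$ does at least as well as this average. $\square$

### A.4 Local hypotheses

*Proof of Corollary 1.* Proposition 3 gives the upper bound as before. For the lower bound, choose distinct points $x,gx\in W$. Carry out the construction of Section A.2 inside the connected set $W$, using only patches whose closures lie in $W$. The random path then stays in a fixed compact set $F\subset W$.

Stabilizers on $F$ are trivial, so $\Delta_F=\min_{y\in F,\,h\ne e}|hy-y|$ is positive. The proof of Proposition 1 uses orbit separation only at points of the path, so it applies with $\Delta_F$ in place of $\Delta$. The law of $\gamma(t)$ is at most $B\nu|_W\le(B/m)P$. Averaging as in (1) gives

$$
\mathcal E_P(f)\ge\frac{m\Delta_F^2}{4AB(L+1)}
$$

for every $L$-admissible $f$. $\square$
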